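# The optimal trade-off between machines, rounds and efficiency in distributed regression via Randomized Hadamard Transform

Claude

*Autonomous unpublished manuscript*

**Abstract**

A regression with $n$ rows and $p$ features is to be solved by $K$ machines, each able to store $m$ linear combinations of the rows, in $T$ rounds of communication. We determine how close the result can come to the global Ordinary Least Squares (OLS) estimator when $p<m<n$ grow proportionally. Up to logarithmic factors per round, the smallest loss of relative efficiency is
$$K^{-\alpha T},\qquad \alpha=\frac{\log(n/p)}{\log(n/m)}>1 .$$
Averaging independent sketches gives only $K^{-T}$. The upper bound holds for every design matrix. It applies the Randomized Hadamard Transform (RHT), stores overlapping sets of rows, and combines regressions on their intersections with signed coefficients. The lower bound, for Gaussian data, covers every data-independent linear encoding of the rows, every local computation, and every interactive protocol with $o(p^2)$ bits. It assumes that stored numbers carry independent noise of an arbitrarily small fixed size, and it does not depend on that size. In this model, no row encoding improves the exponent attained by the RHT.

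## 1. INTRODUCTION

Distributing a regression over several machines saves memory on each of them and costs accuracy. Dobriban and Sheng [8] measure the cost by the relative efficiency, the mean squared error of global OLS divided by that of the distributed estimator. Zhang and Yang [23] propose mixing the rows by an RHT before partitioning them. For a Gaussian mixture design with fixed $p$, they show that the efficiency tends to 1, and they ask what happens when $p$ is proportional to $n$. In that regime, averaging over a partition of Gaussian data has efficiency only about $(n-Kp)/(n-p)$ [8]. One can try to do better with a different transform, extra machines, other local estimators or more rounds. This paper determines how much these resources can achieve together.

Sketch averaging is the usual way to use extra machines [21]. Bartan and Pilanci [5] show that averaging $K$ independent Gaussian sketches gives an error proportional to $1/K$. Their iterative method, with fresh sketches at each step, contracts the squared error by a factor proportional to $1/K$. Sharp results for a single sketch appear in [7, 10], and for ensembles of subsampled OLS fits in [15]. Signed combinations of sketches have been studied for multilevel estimation [11] and bias reduction [16], and redundant row encodings for protection against slow machines [14].

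Lower bounds such as [2, 19] concern data divided among the machines. Overlapping storage leads to the harder number-on-the-forehead model [3, 20]. General encodings add a further obstacle: every machine may see a part of every row, so no row can be resampled without all the machines noticing. We know of no earlier sharp round lower bound for regression with such storage.

Our contribution is a pair of bounds with the same exponent. Theorem 1 gives a method that stores its sketches once and contracts the squared error by $K^{-\alpha+o(1)}$ per round, for every design. Theorem 2 shows that arbitrary encodings and arbitrary protocols with subquadratic communication cannot improve $\alpha$, provided that the storage is slightly noisy.

The exponent has a short explanation. The part of OLS that involves $k$ rows jointly has variance about $(p/n)^k$. A machine sees a fraction $(m/n)^k$ of these interactions. One round can therefore reach order $k\approx\log K/\log(n/m)$, and what remains has variance $K^{-\alpha}$.

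Several of our tools have earlier sources. The signed combinations resemble iterated bootstrap corrections [12]. The alternation of centered operators follows orthogonal approximate message passing [17], and its moment analysis is close to [1, 9]. Two successive RHTs are studied as a subspace embedding in [22]. Bounding the score of a transcript by its length is the approach of [4]. The new step in the lower bound is an induction over rounds that tracks the directions in which this score can be large.

## 2. MAIN RESULT: THE EFFICIENCY OF $K$ MACHINES IN $T$ ROUNDS

Let $Y=X\beta+\epsilon$, where $X\in\mathbb R^{n\times p}$ has full column rank and $\epsilon\sim\mathcal N(0,I_n)$. The global OLS estimator is $\hat\beta=(X^\top X)^{-1}X^\top Y$. For a distributed estimator $\hat\beta_{\rm dist}$, the relative efficiency is
$$E=\frac{\operatorname{tr}[(X^\top X)^{-1}]}{\mathbb E_\epsilon\|\hat\beta_{\rm dist}-\beta\|^2}.$$
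If $\hat\beta_{\rm dist}$ is linear in $Y$ and unbiased, then $\hat\beta_{\rm dist}-\hat\beta$ is uncorrelated with $\hat\beta$, and
$$\frac1E-1=\frac{\mathbb E_\epsilon\|\hat\beta_{\rm dist}-\hat\beta\|^2}{\mathbb E_\epsilon\|\hat\beta-\beta\|^2}.\tag{2.1}$$

Throughout, $n\to\infty$ with $K$ and $T$ fixed, and
$$\gamma_n=\frac pn\to\gamma,\qquad m=(\mu+o(1))n,\qquad 0<\gamma<\mu<1,\qquad \alpha=\frac{\log\gamma}{\log\mu}.$$
In Theorem 1 and Corollary 1, $n$ runs through powers of two. For matrices, $\|\cdot\|$ is the operator norm. "With high probability" means with probability tending to one.

**Definition 1.** A *scheme* with noise level $\eta\ge0$ operates as follows.

1. It chooses matrices $S_1,\dots,S_K$, independently of the data. Each has $n$ columns, at most $m$ rows, and norm at most 2.
2. Machine $i$ stores $\mathcal D_i=S_i[X,Y]+\eta\,\Xi_i$, where the $\Xi_i$ are independent standard Gaussian matrices.
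3. In each of $T$ rounds, every machine broadcasts a measurable function of its storage and of the messages from earlier rounds.
4. The output $\hat\beta_{\rm dist}$ is a measurable function of all the messages.

Every step may use a shared random seed independent of the data and the $\Xi_i$. The scheme *uses $b$ bits* if, for each seed, the transcript takes at most $2^b$ values.

**Theorem 1 (upper bound).** *There is $K_0=K_0(\gamma,\mu)$ with the following property. For all $K\ge K_0$ and $T\ge1$, there is a scheme with $\eta=0$, based on the transform (2.3), in which each machine broadcasts at most $p+m$ numbers per round. For every sequence of full rank designs, with high probability its output is linear and unbiased, and*
$$\frac1E-1\le\frac12\left(\frac{(\log K)^{2\alpha+4}}{K^{\alpha}}\right)^T .$$

**Theorem 2 (lower bound).** *Let $X$ have independent $\mathcal N(0,1)$ entries. Fix $K,T\ge1$, $\eta>0$ and $\sigma<\infty$. Every sequence of schemes using $o(p^2)$ bits satisfies*
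$$\liminf_{n\to\infty}\ \inf_{\|\beta\|\le\sigma}\mathbb E\|\hat\beta_{\rm dist}-\hat\beta\|^2\ge\left(\frac{\gamma}{2(2K)^{\alpha}}\right)^T .$$

The scheme of Theorem 1 tolerates storage noise and rounding, so the two bounds apply in a common model. For Gaussian $X$ and fixed $\sigma$, define
$$\mathcal L(K,T)=\inf\ \limsup_{n\to\infty}\ \sup_{\|\beta\|\le\sigma}\frac{\mathbb E\|\hat\beta_{\rm dist}-\hat\beta\|^2}{\mathbb E\|\hat\beta-\beta\|^2}.$$
The infimum is over all $\eta>0$ and all sequences of schemes using $o(p^2)$ bits.

**Corollary 1.** *With $c=\gamma(1-\gamma)2^{-\alpha-1}$, for all $K\ge K_0$ and $T\ge1$,*
$$\left(\frac c{K^\alpha}\right)^T\le\mathcal L(K,T)\le\left(\frac{(\log K)^{2\alpha+4}}{K^\alpha}\right)^T.\tag{2.2}$$
*Hence the least number of rounds for which $\mathcal L(K,T)\le\varepsilon$ is*
$$\left\lceil(1+o(1))\,\frac{\log(1/\varepsilon)}{\alpha\log K}\right\rceil\qquad(K\to\infty),$$
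*uniformly in $\varepsilon\in(0,1)$.*

For example, if $n=1000p$ and each machine holds a tenth of the rows, then $\alpha=3$. For large $K$, one round then does the work of three rounds of independent sketch averaging.

### 2.1 The scope of the lower bound

The noise models the finite precision of stored numbers. Since the bound in Theorem 2 is the same for every $\eta>0$, it is not an error floor caused by that noise. The communication limit is of the right order: with $O(p^2)$ bits, machines holding a partition can send their normal equations to any fixed accuracy in one round.

Theorem 2 also bounds the excess risk of biased or nonlinear estimators. Take $\beta\sim\mathcal N(0,\sigma^2I_p/p)$ and let $\beta_\sigma$ be the posterior mean. Then
$$\mathbb E\|\hat\beta_{\rm dist}-\beta\|^2-\mathbb E\|\hat\beta-\beta\|^2=\mathbb E\|\hat\beta_{\rm dist}-\beta_\sigma\|^2-\mathbb E\|\hat\beta-\beta_\sigma\|^2,$$
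and
$$\mathbb E\|\hat\beta-\beta_\sigma\|^2=\mathbb E\operatorname{tr}\big[(X^\top X)^{-1}-(X^\top X+p\sigma^{-2}I)^{-1}\big]=O(\sigma^{-2}).$$
Also $\|\beta\|\le2\sigma$ with high probability. So the limiting excess risk is at least the bound of Theorem 2 minus $O(1/\sigma)$, and $\sigma$ may be taken arbitrarily large.

### 2.2 The proposed transform and iteration

Let $H$ be the orthogonal Walsh–Hadamard matrix, and let $D_1,D_2$ be independent diagonal matrices of random signs. Let $W$ have independent entries equal to $\pm(\log n)^{-5/2}$ with probability $(\log n)^5/(2n)$ each, and zero otherwise. For a small constant $\kappa\in(0,1/6]$, set
$$Q=HD_2HD_1(I+\kappa W),\qquad \tilde X=QX,\qquad\tilde Y=QY.\tag{2.3}$$
Applying $Q$ takes $O(np\log^5n)$ operations. The sparse factor serves only to keep the local problems well conditioned.

**Definition 2.** A *plan* consists of a finite probability space $(\Omega,\nu)$, a finite list of sets $B\subset\Omega$ with $\gamma<\nu(B)<1$, and real coefficients $c_B$ with $\sum_Bc_B=1$. We write
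$$\varphi_B=\mathbf 1_B/\nu(B),\qquad\Delta_B=\varphi_B-1.$$

Each transformed row $j$ receives an independent label $\omega_j\sim\nu$. We identify a function $f$ on $\Omega$ with the matrix $\operatorname{diag}(f(\omega_1),\dots,f(\omega_n))$. Put
$$\theta_n=\frac{\gamma_n}{1-\gamma_n},\qquad\theta=\frac\gamma{1-\gamma},\qquad\lambda_B=1-\theta_n\Big(\frac1{\nu(B)}-1\Big).$$
Since $\nu(B)>\gamma$, each $\lambda_B$ has a positive limit.

The iteration maintains an estimate $v_t$ of the residual vector. Starting from $v_0=0$, step $t$ computes
$$\begin{aligned}
\beta_B&=(\tilde X^\top\varphi_B\tilde X)^{-1}\tilde X^\top\big[\varphi_B(\tilde Y-v_{t-1})+\lambda_Bv_{t-1}\big],\\
\beta_t&=\sum_Bc_B\beta_B,\\
v_t&=\gamma_nv_{t-1}+(1-\gamma_n)(\tilde Y-\tilde X\beta_t)+\gamma_n\sum_B\frac{c_B}{\lambda_B}\varphi_B(\tilde Y-v_{t-1}-\tilde X\beta_B).
\end{aligned}\tag{2.4}$$
The output is $\hat\beta_{\rm dist}=\beta_T$. For $T=1$ this is a signed average of OLS fits on subsets of the transformed rows.

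## 3. THE INTUITION BEHIND OVERLAPPING MACHINES

After the transform, the efficiency is governed by the plan alone. Define
$$\delta_k=\sum_Bc_B\Delta_B^{\otimes k}\in L^2(\nu^k),\qquad k\ge1.$$

**Lemma 1.** *Fix a plan and $T$. Put $\chi=\big(\frac{1+3\kappa}{1-3\kappa}\big)^2$ and*
$$\ell_T=\frac1\gamma\sum_{k\ge T}\theta^k\Big\|\sum_{k_1+\dots+k_T=k}\delta_{k_1}\otimes\dots\otimes\delta_{k_T}\Big\|^2.\tag{3.1}$$
*For every sequence of full rank designs and every $\varepsilon>0$, with high probability $\beta_T$ is well defined, linear and unbiased, and*
$$\chi^{-1}(1+\ell_T)-\varepsilon\le 1/E\le\chi(1+\ell_T)+\varepsilon .$$

For $0<z<\min_B\nu(B)$ we have
$$\sum_{k\ge1}\Big(\frac z{1-z}\Big)^k\|\delta_k\|^2=(1-z)\sum_{k\ge1}z^k\Big\|\sum_Bc_B\varphi_B^{\otimes k}-1\Big\|^2.\tag{3.2}$$
Indeed, put $a=\langle\varphi_B,\varphi_{B'}\rangle$. Then $\langle\Delta_B^{\otimes k},\Delta_{B'}^{\otimes k}\rangle=(a-1)^k$ and $\langle\varphi_B^{\otimes k}-1,\varphi_{B'}^{\otimes k}-1\rangle=a^k-1$. On either side, the coefficient of $c_Bc_{B'}$ sums to $z(a-1)/(1-za)$.

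A good plan should thus give almost every $k$-tuple of rows a total weight close to one. For an equal partition into $K<1/\gamma$ parts, the squared norm on the right is $K^{k-1}-1$. This gives $1+\ell_1=(1-\gamma)/(1-K\gamma)$, in agreement with [8].

Overlap permits cancellation. Take two families of $K/2$ independent sets of probability $\mu$. Add the average OLS fits of the two families, and subtract the average fit over the intersections of one set from each family. Each intersection is already stored on a machine. The error in (3.2) becomes a product of two independent sampling errors, so $\ell_1=O(K^{-2})$ if $\mu^2>\gamma$. With $r$ families one gets $O(K^{-r})$ for integers $r<\alpha$. The following recursion reaches $\alpha$ itself.

### 3.1 The chosen plan

For a large integer $L$, set
$$q=(\mu-1/L)^{1/L},\qquad R=\Big\lfloor\frac{\log\gamma}{\log q}\Big\rfloor-2.$$
Then $R=\alpha L+O(1)$, $R\ge L$ and $q^R\ge\gamma/q^2$.

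We build a tree of events. A node of *depth* $a<L$ is an event $V$ of probability $q^a$. The root is $\Omega$, of depth 0. At a node of depth $a$, put $x=L-a$ and divide with remainder:
$$R-a=rx+y,\qquad r\ge1,\quad0\le y<x.$$
Create the following events, independent of each other and of all events created elsewhere.

- There are $r$ *main families*, each of $2^x$ events of probability $q^x$. The intersection of $V$ with any one of these events is called a *host*.
- If $y>0$, there is one further family of $2^y$ events of probability $q^y$. Their intersections with $V$ are the *children* of $V$, and have depth $a+y$.

Depths increase and stay below $L$, so there are at most $L$ generations. A generation of depth $a$ has $2^a$ nodes. Every host has probability $q^L=\mu-1/L$.

**Lemma 2.** *There are at most $R(1+\log L)2^L$ hosts. There is a plan in which every set lies in a host and has probability at least $q^R$, and*
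$$\Big\|\sum_Bc_B\varphi_B^{\otimes k}-1\Big\|^2\le L\,2^{-R}q^{-Rk}\qquad\text{for all }k\ge1.$$

## 4. PROOF OF THEOREM 1 (UPPER BOUND)

In Sections 4.1 and 4.2, constants depend only on $\gamma$ and $\mu$.

### 4.1 Contraction per step

Use the plan of Lemma 2, and let $\rho=\big(\sum_k\theta^{k/2}\|\delta_k\|\big)^2$. The triangle inequality in (3.1) gives $\ell_T\le\rho^T/\gamma$.

Take $z=\gamma/q$. Then $zq^{-R}\le q$ and $\theta\le qz/(1-z)$. By Cauchy–Schwarz, (3.2) and Lemma 2,
$$\rho\le\frac q{1-q}\sum_k\Big(\frac z{1-z}\Big)^k\|\delta_k\|^2\le\Big(\frac q{1-q}\Big)^2L\,2^{-R}\le CL^32^{-\alpha L}.\tag{4.1}$$
The last step uses $q/(1-q)\le L/\log(1/\mu)$.

### 4.2 One round per step

The term $\tilde X^\top v_{t-1}$ in (2.4) involves all the rows. We avoid spending an extra round on it as follows.

Split the row indices into $L$ groups of size at most $\lceil n/L\rceil$. Use one machine for each pair of a host and a group $g$. It stores the rows whose labels lie in the host, together with the rows of group $g$. With high probability every machine has at most $m=\mu n+n^{2/3}$ rows, and $\|Q\|\le2$ by Lemma 6 below. Otherwise the scheme stores nothing and returns zero. Assign each set $B$ to one host containing it.

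We maintain a representation $v_t=a_t\tilde Y-\tilde Xu_t+\zeta_t$, where $a_t\in\mathbb R$, $u_t\in\mathbb R^p$ and $\zeta_t\in\mathbb R^n$ are determined by the seed and the messages so far. Each machine can then evaluate $v=v_{t-1}$ on its own rows. For each $B$ assigned to its host, it computes
$$\beta_{B,g}=(\tilde X^\top\varphi_B\tilde X)^{-1}\Big[\tfrac1L\tilde X^\top\varphi_B(\tilde Y-v)+\lambda_B\tilde X_g^\top v_g\Big],$$
where the subscript $g$ on the right restricts to the rows of the group. It broadcasts
$$\sum_Bc_B\beta_{B,g}\qquad\text{and}\qquad\sum_B\frac{c_B}{\lambda_B}\varphi_B\Big(\tfrac1L(\tilde Y-v)-\tilde X\beta_{B,g}\Big),$$
with the sums over its assigned sets. The second vector is supported on its rows, so the message has at most $p+m$ numbers. Adding the messages of all machines gives $\beta_t$ and the last sum in (2.4). This also updates the representation of $v_t$.

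At most $CL^2(\log L)2^L$ machines are used. Choose the largest $L$ for which this bound is at most $K$, and leave the other machines idle. Then $L=O(\log K)$ and $2^L\ge K/(C\log^2K\log\log K)$. By (4.1),
$$\rho\le CK^{-\alpha}(\log K)^{2\alpha+3}(\log\log K)^\alpha\le\frac\gamma4K^{-\alpha}(\log K)^{2\alpha+4}$$
for $K\ge K_0$. Thus $\ell_T$ is at most half the bound in Theorem 1. Choosing $\kappa$ small in terms of $K$ and $T$ and applying Lemma 1 proves the theorem. $\square$

### 4.3 Finite precision

We now prove the upper bound in (2.2). Fix $K,T,\kappa,\sigma$, and let $X$ be Gaussian with $\|\beta\|\le\sigma$. Constants may now depend on these parameters.

By Lemma 6 and the standard bounds on Gaussian singular values, with high probability
$$\|[\tilde X,\tilde Y]\|\le C\sqrt n,\qquad\tilde X^\top\varphi_B\tilde X\succeq (n/C)I,\qquad\|\Xi_i\|\le3\sqrt n$$
for all $B$ and $i$. Divide the data and all $n$-vectors by $\sqrt n$. The algorithm is then a fixed finite composition of sums, products and inverses, with all operands and inverses bounded in norm. For small $\eta$, storage noise therefore changes the output by at most $C\eta$. Rounding each transmitted number to $O(\log n)$ bits changes it by $o(1)$, and the scheme then uses $O(p\log p)$ bits.

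Finally, project the output onto a fixed ball that contains $\hat\beta$ with high probability. Since $\mathbb E\|\hat\beta\|^4$ is bounded, the exceptional events contribute $o(1)$ to $\mathbb E\|\hat\beta_{\rm dist}-\hat\beta\|^2$. Theorem 1 and (2.1) give the upper bound in (2.2) once $\eta$ is small. The lower bound in (2.2) follows from Theorem 2, because $\mathbb E\|\hat\beta-\beta\|^2\to\gamma/(1-\gamma)$.

## 5. PROOF OF THEOREM 2 (LOWER BOUND)

Fix $\beta$ and condition on the seed. All estimates below are uniform in both. Constants may depend on $\gamma,\mu,K,T,\eta,\sigma$. Let $P_i$ be the projection onto the row space of $S_i$, and let $\tau$ denote the trace divided by the dimension.

We construct a vector that is correlated with the OLS error
$$F=\hat\beta-\beta=(X^\top X)^{-1}X^\top\epsilon$$
and nearly uncorrelated with every function of the transcript.

### 5.1 Expansion of the OLS error

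We use Wick products $:\!\xi_1\cdots\xi_j\!:$ of centered jointly Gaussian variables, with three standard properties [13, Chapters 3–4].

- Wick products of different degrees are orthogonal.
- For equal degrees, $\mathbb E[:\!\xi_1\cdots\xi_j\!:\;:\!\xi'_1\cdots\xi'_j\!:]=\sum_\pi\prod_i\mathbb E\,\xi_i\xi'_{\pi(i)}$, summed over permutations $\pi$.
- Conditioning on a jointly Gaussian family replaces each factor inside the Wick product by its conditional expectation.

For deterministic $n\times n$ matrices $A_1,\dots,A_k$, define
$$\Psi_k(A_1,\dots,A_k)=n^{-k}:\!X^\top A_kX\;X^\top A_{k-1}X\cdots X^\top A_1\epsilon\!:\ \in\mathbb R^p,$$
where Wick ordering is applied to each monomial in the entries.

**Lemma 3.** *For fixed $k$, uniformly over matrices of norm at most one,*
$$\mathbb E\langle\Psi_k(A),\Psi_k(A')\rangle=\gamma^k\prod_j\tau(A_j^\top A'_j)+o(1),$$
$$\mathbb E\langle F,\Psi_k(A)\rangle=(-1)^{k-1}\gamma^k\prod_j\tau(A_j)+o(1).$$

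### 5.2 The test vector

Let $h=\lceil\log(2K)/\log(1/\mu)\rceil$ and $k=hT$. For integers $d_1,\dots,d_T$, to be chosen independently of $n$, define operators on $(\mathbb R^n)^{\otimes h}$:
$$\Gamma_t=\Big(I-\frac1K\sum_iP_i^{\otimes h}\Big)^{d_t}=\sum_wc_{t,w}A_w^{\otimes h}.$$
Here each $A_w$ is a product of the $P_i$, and $\sum_w|c_{t,w}|\le2^{d_t}$. The operator $\sum_iP_i^{\otimes h}$ has rank at most $Km^h\le(\frac12+o(1))n^h$. Together with $x(1-x)^{2d}\le1/d$ on $[0,1]$, this gives
$$0\preceq\Gamma_t\preceq I,\qquad\tau(\Gamma_t)\ge\tfrac12-o(1),\qquad\tau(P_i^{\otimes h}\Gamma_t^2)\le K/d_t.\tag{5.1}$$

Put $J=2k-1$ and realize the design as
$$X=\sqrt{n/J}\,(G_1+\dots+G_J),$$
where the $G_l$ are independent matrices with independent $\mathcal N(0,1/n)$ entries. Put $G_0=\epsilon/\sqrt n$, and call $(G_0,\dots,G_J)$ *the data*. Starting from the scalar $y_0=1$, define, with $l=2h(t-1)$,
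$$\begin{aligned}
x_t&=\sum_wc_{t,w}\,(A_wG_{l+2h-2})(G_{l+2h-3}^\top A_wG_{l+2h-4})\cdots(G_{l+1}^\top A_wG_l)\,y_{t-1},\\
y_t&=G_{l+2h-1}^\top x_t .
\end{aligned}\tag{5.2}$$
These vectors have bounded moments of every order. For vectors independent of $G_l$,
$$\mathbb E\langle AG_ly,A'G_ly'\rangle=\tau(A^\top A')\,\mathbb E\langle y,y'\rangle,\qquad\mathbb E\langle G_l^\top x,G_l^\top x'\rangle=\gamma_n\mathbb E\langle x,x'\rangle,\tag{5.3}$$
the second for $l\ge1$. In particular, $\mathbb E\|y_t\|^2=\prod_{j\le t}\gamma_n^h\tau(\Gamma_j^2)\le1$.

Our test vector is
$$\Psi=(-1)^{k-1}J^{J/2}\,\mathbb E[y_T\mid X,\epsilon].$$
Each monomial of $y_T$ contains one entry from each of the independent matrices $G_l$, so it equals its own Wick product. Also $\mathbb E[G_l\mid X]=X/\sqrt{nJ}$ for $l\ge1$. Hence $(-1)^{k-1}\Psi$ is the linear extension of $\Psi_k$ evaluated at $\Gamma_1\otimes\dots\otimes\Gamma_T$. Lemma 3 gives
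$$\mathbb E\langle F,\Psi\rangle=\gamma^k\prod_t\tau(\Gamma_t)+o(1),\qquad\mathbb E\|\Psi\|^2=\gamma^k\prod_t\tau(\Gamma_t^2)+o(1).\tag{5.4}$$

### 5.3 What one more round can reveal

Let $\Theta_t$ be the transcript after $t$ rounds, with $\Theta_0$ empty. For $P\in\{0,P_1,\dots,P_K\}$, call a random symmetric matrix $\Lambda$ *$(t,P)$-admissible* if it is a function of $(PG_0,\dots,PG_J,\Theta_t)$ and
$$0\preceq\Lambda\preceq I,\qquad\mathbb E\operatorname{tr}\Lambda\le1+b/n.$$
The trace bound is $o(n)$. For a random vector $y$, define its *visibility*
$$\mathsf V_{t,P}(y)=\sup_{\Lambda\text{ admissible}}(\mathbb E\,y^\top\Lambda y)^{1/2},\qquad\mathsf V_t=\max_P\mathsf V_{t,P},\qquad\mathsf V_{-1}=0.$$
It measures how much of $y$ can be captured in $o(n)$ directions chosen from the transcript and one machine's view. It is a seminorm bounded by the $L^2$ norm.

Suppose $M$ is a function of $(PG_l)_l$, that $\|M\|\le C$ with high probability, and that $\|M\|$ and $\|y\|$ have bounded moments. If $\Lambda$ is admissible, so is $C^{-2}M^\top\Lambda M\,\mathbf 1_{\{\|M\|\le C\}}$. Therefore
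$$\mathsf V_{t,P}(My)\le C\,\mathsf V_{t,P}(y)+o(1).\tag{5.5}$$

The next lemma says that multiplication by a matrix outside the machine's view costs a round.

**Lemma 4.** *Let $x$ be a function of $G_0,\dots,G_{l-1}$ with bounded fourth moment, and let $P^\perp=I-P$. Let $y=P^\perp G_lx$ or $y=G_l^\top P^\perp x$. If $l\ge1$, or if $l=t=0$, then*
$$\mathsf V_{t,P}(y)\le C\,\mathsf V_{t-1}(x)+o(1),$$
*where $C$ does not depend on $x$.*

*Proof.* **Step 1: the score.** Suppose first that $t\ge1$. For each transcript value $z$,
$$\{\Theta_t=z\}=\bigcap_i\{\mathcal D_i\in\mathcal A_i(z)\},$$
where $\mathcal A_i(z)$ is the set of storages on which machine $i$ answers as recorded in $z$. This set depends only on the first $t-1$ rounds of $z$ and on machine $i$'s own message in round $t$.

Given the data, the $\mathcal D_i$ are independent. So $\pi_z=\mathbb P(\Theta_t=z\mid\text{data})$ is a product of $K$ Gaussian convolutions. It is smooth with bounded gradient, and differentiating the Gaussian densities gives
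$$s:=\nabla_X\log\pi_z\big|_{z=\Theta_t}=\sum_is_i,\qquad s_i=\eta^{-1}S_i^\top\hat\Xi_i\,[I_p,\beta]^\top,\qquad\hat\Xi_i=\mathbb E[\Xi_i\mid\text{data},\Theta_t].$$
We need three properties.

(a) *Locality.* By the product structure, $\hat\Xi_i$ is a function of $(P_iG_j)_j$, $\Theta_{t-1}$ and machine $i$'s last message. The conditional law of that message, given the data and $\Theta_{t-1}$, depends only on $(P_iG_j)_j$ and $\Theta_{t-1}$.

(b) *Frobenius norm.* For a standard Gaussian vector $\xi$ and an event $\mathcal A$, Jensen's inequality gives $e^{\langle a,\mathbb E[\xi\mid\mathcal A]\rangle}\le e^{\|a\|^2/2}/\mathbb P(\mathcal A)$ for every $a$. Thus $\|\mathbb E[\xi\mid\mathcal A]\|^2\le2\log(1/\mathbb P(\mathcal A))$. Averaging over at most $2^b$ transcripts gives $\mathbb E\|\hat\Xi_i\|_F^2\le2b$.

(c) *Operator norm.* Jensen's inequality and Gaussian concentration give
$$\mathbb E(\|\hat\Xi_i\|/\sqrt n-3)_+^4\le\mathbb E(\|\Xi_i\|/\sqrt n-3)_+^4\to0.$$

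By (a) and (b), for a large constant $C$ the matrix
$$\frac1{Cn}\,\mathbb E\big[s_i^\top s_i\,\mathbf 1_{\{\|\hat\Xi_i\|\le4\sqrt n\}}\ \big|\ \text{data},\Theta_{t-1}\big]$$
is $(t-1,P_i)$-admissible. The same holds with $P^\perp s_is_i^\top P^\perp$ in place of $s_i^\top s_i$. By (c) and Cauchy–Schwarz, the event $\|\hat\Xi_i\|>4\sqrt n$ contributes $o(1)$ to the expectations below. Since $x$ is a function of the data, summing over $i$ yields, according to the dimension of $x$,
$$\frac1n\mathbb E\|sx\|^2\le C\,\mathsf V_{t-1}(x)^2+o(1)\quad\text{or}\quad\frac1n\mathbb E\|s^\top P^\perp x\|^2\le C\,\mathsf V_{t-1}(x)^2+o(1).\tag{5.6}$$
For $t=0$ we have $\pi_z=1$ and $s=0$, so (5.6) holds trivially.

**Step 2: integration by parts.** Let $\Lambda$ be $(t,P)$-admissible, and write $\Lambda_z$ for its value when $\Theta_t=z$. Then
$$\mathbb E\,y^\top\Lambda y=\sum_z\sum_a\mathbb E\big[y_a\,\pi_z\,(\Lambda_zy)_a\big].$$
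Suppose $y=P^\perp G_lx$, so that $y_a=\langle G_l,P^\perp e_ax^\top\rangle$. Integrate by parts in the direction $P^\perp e_ax^\top$. Neither $x$ nor $\Lambda_z$ changes in this direction, and the derivative of $y$ is $\|x\|^2P^\perp e_a$. Hence
$$\mathbb E\,y^\top\Lambda y=\frac1n\mathbb E\big[\|x\|^2\operatorname{tr}(\Lambda P^\perp)\big]+\frac1{\sqrt{nJ}}\mathbb E\langle\Lambda y,P^\perp sx\rangle.$$
The first term is $o(1)$, because $\operatorname{tr}\Lambda/n$ is at most one and has mean $o(1)$. Since $\Lambda^2\preceq\Lambda$, the second is at most $\frac12\mathbb E\,y^\top\Lambda y+\frac1{2n}\mathbb E\|sx\|^2$. Rearranging and using (5.6) proves this case.

If $y=G_l^\top P^\perp x$, use the directions $P^\perp xe_a^\top$ instead. They give
$$\mathbb E\,y^\top\Lambda y=\frac1n\mathbb E\big[\|P^\perp x\|^2\operatorname{tr}\Lambda\big]+\frac1{\sqrt{nJ}}\mathbb E\langle\Lambda y,s^\top P^\perp x\rangle,$$
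and the same argument applies. $\square$

### 5.4 Induction over the rounds

Call $M$ a *continuation of $x_t$* if it is a product of deterministic matrices of norm at most one and of matrices $G_l$ or $G_l^\top$ with $l\ge2ht-1$, the indices increasing strictly from right to left. The identity is allowed. We claim that, for $1\le t\le T$ and every continuation $M$ of $x_t$,
$$\mathsf V_{t-1}(Mx_t)\le\varepsilon_t+o(1),\qquad\varepsilon_t=C\big(d_t^{-1/2}+2^{d_t}\varepsilon_{t-1}\big),\quad\varepsilon_0=0.\tag{5.7}$$
Here $C$ does not depend on $d_1,\dots,d_T$, although the $o(1)$ term may.

Fix $P$ and expand $Mx_t$ by (5.2). Going from left to right, replace every $G_l$ with $l\ge2h(t-1)$ by $PG_l$. This writes $Mx_t$ as the fully replaced vector plus telescoping differences.

The fully replaced vector is (5.2) with $\Gamma_t$ changed to $(I\otimes P^{\otimes(h-1)})\Gamma_tP^{\otimes h}$, multiplied on the left by further independent factors. By (5.3) and (5.1), its squared $L^2$ norm is at most $\tau(P^{\otimes h}\Gamma_t^2)\le K/d_t$.

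Each difference term has the form
$$c_{t,w}\,M_1(P^\perp G_l)x\qquad\text{or}\qquad c_{t,w}\,M_1(G_l^\top P^\perp)x.$$
Here $M_1$ is a function of $(PG_j)_j$ with norm at most $3^J$ with high probability, and $x$ depends only on $G_0,\dots,G_{l-1}$. By (5.5) and Lemma 4, the seminorm $\mathsf V_{t-1,P}$ of this term is at most $C|c_{t,w}|\mathsf V_{t-2}(x)+o(1)$. For $t=1$ this is $o(1)$. For $t\ge2$, the vector $x$ is a continuation applied to $x_{t-1}$, so $\mathsf V_{t-2}(x)\le\varepsilon_{t-1}+o(1)$ by induction. There are at most $J+1$ difference terms for each $w$. Summing proves (5.7).

Choosing $d_T$ large, then $d_{T-1}$, and so on down to $d_1$, makes $\varepsilon_T$ as small as we wish.

Let $u=\hat\beta_{\rm dist}-\beta$. We may assume $\mathbb E\|u\|^2\le C$, since otherwise the theorem follows from the boundedness of $\mathbb E\|F\|^2$. The projection onto the span of $u$ is $(T,0)$-admissible. Lemma 4 with $P=0$, followed by (5.7), gives
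$$|\mathbb E\langle u,y_T\rangle|\le C\,\mathsf V_{T,0}(G_J^\top x_T)\le C\,\mathsf V_{T-1}(x_T)+o(1)\le C\varepsilon_T+o(1).$$
Given $(X,\epsilon)$, the transcript is independent of the $G_l$. Hence also $|\mathbb E\langle u,\Psi\rangle|\le C\varepsilon_T+o(1)$. By (5.4), (5.1) and $\tau(\Gamma_t^2)\le\tau(\Gamma_t)$,
$$\mathbb E\|F-u\|^2\ge2\,\mathbb E\langle F-u,\Psi\rangle-\mathbb E\|\Psi\|^2\ge(\gamma^h/2)^T-C\varepsilon_T-o(1).$$
Finally, $F-u=\hat\beta-\hat\beta_{\rm dist}$ and $\gamma^h\ge\gamma(2K)^{-\alpha}$. Let $n\to\infty$ and then $\varepsilon_T\to0$. $\square$

## 6. MERITS OF THE RANDOMIZED HADAMARD TRANSFORM

Three properties of (2.3) make Lemma 1 valid for every design. Write $O=HD_2HD_1$. Let $U$ be $O$ times a matrix of left singular vectors of $(I+\kappa W)X$, chosen independently of $O$. In this section and the related appendices, put
$$P=UU^\top,\qquad N=\frac{P-\gamma_nI}{1-\gamma_n}=(1+\theta_n)P-\theta_nI.$$
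Then
$$NU=U,\qquad N^2=\theta_nI+(1-\theta_n)N,\qquad I-P=(1-\gamma_n)(I-N).\tag{6.1}$$

### 6.1 Flattening effect

The transform flattens every entry of the hat matrix, including those off the diagonal.

**Lemma 5.** *With high probability, uniformly in $X$, every entry of $U$ and of $N$ is at most $C\log n/\sqrt n$ in absolute value.*

### 6.2 Local invertibility

**Lemma 6.** *Fix a plan and $\kappa$. With high probability, uniformly in $X$, we have $\|W\|\le3$ and $\|(U^\top\varphi_BU)^{-1}\|\le C$ for every $B$. The constant depends only on $\gamma$, $\kappa$ and the plan.*

### 6.3 Asymptotic orthogonality

For mean-zero functions $f_1,\dots,f_k$ on $\Omega$ and a column $u$ of $U$, put
$$y(f)=f_kNf_{k-1}N\cdots f_1Nu.$$

**Lemma 7.** *Condition on a transform satisfying the conclusion of Lemma 5. For fixed tuples $f,g$ of lengths $k,l\ge1$,*
$$\langle y(f),y(g)\rangle\to\mathbf 1_{\{k=l\}}\,\theta^{k-1}\prod_j\langle f_j,g_j\rangle,\qquad\langle y(f),Ny(g)\rangle\to0.$$
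*The convergence is in $L^2$ over the labels, uniformly in the transform and in $u$.*

## APPENDIX A. LEMMA PROOFS

### A.1 Proof of Lemma 1

**The error recursion.** Work on the event of Lemma 6. Let $\tilde\beta$ be the OLS solution for $(\tilde X,\tilde Y)$, and let $e_t=(I-P)\tilde Y-v_t$. In step $t$, put
$$h_B=\tilde Y-v_{t-1}-\tilde X\beta_B,\qquad w_B=\Delta_B(I-\theta_n\Delta_B)^{-1}h_B.$$
Checking the rows inside and outside $B$ separately gives
$$h_B+(1+\theta_n)w_B=\lambda_B^{-1}\varphi_Bh_B,\tag{A.1}$$
$$h_B+\theta_nw_B=(I-\theta_n\Delta_B)^{-1}h_B=(1-\gamma_n)h_B+\gamma_n\lambda_B^{-1}\varphi_Bh_B.\tag{A.2}$$
The definition of $\beta_B$ says that $P(\lambda_B^{-1}\varphi_Bh_B+v_{t-1})=0$. By (A.1), this is
$$\tilde X(\beta_B-\tilde\beta)=(1+\theta_n)Pw_B.$$
It follows that $h_B+\theta_nw_B=e_{t-1}-Nw_B$. Multiplying by $\Delta_B$ and using (A.2), we get
$$(I+\Delta_BN)w_B=\Delta_Be_{t-1}.$$

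This computation is valid for arbitrary $\tilde Y$ and $v_{t-1}$. Take $\tilde Y=0$ and let $v_{t-1}$ vary. Since $\Delta_B$ is invertible, $I+\Delta_BN$ is onto, and hence invertible. In this case
$$\tilde X\beta_B=U(U^\top\varphi_BU)^{-1}U^\top(\lambda_B-\varphi_B)v_{t-1},$$
so Lemma 6 shows that the symmetric matrix
$$Z_B=(I+\Delta_BN)^{-1}\Delta_B=(\Delta_B^{-1}+N)^{-1}$$
has bounded norm.

Return to general $\tilde Y$ and put $Z=\sum_Bc_BZ_B$. By (A.2) and (2.4), $v_t=v_{t-1}+\sum_Bc_B(h_B+\theta_nw_B)$. Therefore $e_t=NZe_{t-1}$, and
$$\tilde X(\beta_T-\tilde\beta)=(1+\theta_n)PZ(NZ)^{T-1}(I-P)\tilde Y.$$
So $\beta_T=\mathcal B\tilde Y$ for a matrix with $\mathcal B\tilde X=I$, which proves linearity and unbiasedness. Let $\sigma_a$ be the singular values of $\tilde X$ and $u_a$ the corresponding columns of $U$. Then
$$\|\mathcal B\|_F^2=\sum_a\sigma_a^{-2}\Big(1+(1+\theta_n)^2\big\|(I-P)(ZN)^{T}u_a\big\|^2\Big),\tag{A.3}$$
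where the exponent $T$ is a power.

**The limit.** Condition on a transform satisfying Lemma 5. Put $\varrho^2=\max_B\theta\|\Delta_B\|_{L^2(\nu)}^2$. Since $\|\Delta_B\|_{L^2(\nu)}^2=1/\nu(B)-1$ and $\nu(B)>\gamma$, we have $\varrho<1$. For every $j$,
$$Z_BN=\sum_{l=1}^j(-1)^{l-1}(\Delta_BN)^l+(-1)^jZ_BN(\Delta_BN)^j.$$
Substitute this into $(ZN)^Tu_a$, starting with the rightmost factor. Each remainder is a bounded operator applied to vectors of the form $(\Delta_{B_t}N)^{k_t}\cdots(\Delta_{B_1}N)^{k_1}u_a$ with $k_t=j$. By Lemma 7, such a vector has limiting norm at most $\theta^{-1/2}\varrho^{k_1+\dots+k_t}$. The remainders therefore have total norm at most $C\varrho^j$, with $C$ independent of $j$, plus a term tending to zero in $L^2$.

Apply Lemma 7 and (6.1) to the finite sum that is left. All its terms of total length $k$ carry the sign $(-1)^{k-T}$. Their contribution to the second term in the bracket of (A.3) tends to $(1+\theta)\theta^{k-1}=\theta^k/\gamma$ times the squared norm in (3.1), restricted to $k_1,\dots,k_T\le j$.

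These estimates are uniform in $a$, and the weights $\sigma_a^{-2}$ do not depend on the labels. Letting $n\to\infty$ and then $j\to\infty$ gives
$$\|\mathcal B\|_F^2\big/\operatorname{tr}[(\tilde X^\top\tilde X)^{-1}]\to1+\ell_T\quad\text{in probability}.$$
The mean squared error of $\beta_T$ is $\|\mathcal BQ\|_F^2$, and the singular values of $Q$ lie in $[1-3\kappa,1+3\kappa]$. So $1/E$ differs from the last ratio by a factor between $\chi^{-1}$ and $\chi$. $\square$

### A.2 Proof of Lemma 2

A generation of depth $a$ creates $2^a\cdot r2^x\le(R/x)2^L$ hosts. The values of $x$ in different generations are distinct integers in $[1,L]$. Summing gives the count.

Fix $k$ and view $\Phi_B=\varphi_B^{\otimes k}$ as a random variable on $(\Omega^k,\nu^k)$. It has mean one and second moment $\nu(B)^{-k}$. For independent events, $\Phi_{B\cap B'}=\Phi_B\Phi_{B'}$.

At a node $V$, let $\bar\Phi_j$ be the average of $\Phi_B$ over its $j$th family, and put $\xi_V=\Phi_V\prod_j(1-\bar\Phi_j)$, with the product over all its families. Then
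$$\Phi_V-\xi_V=\sum_{\mathcal J\ne\emptyset}(-1)^{|\mathcal J|-1}\Phi_V\prod_{j\in\mathcal J}\bar\Phi_j.$$
If $V$ has children, the term in which $\mathcal J$ consists only of the further family is the average of $\Phi$ over those children. Every other term involves a main family. It is therefore a combination of variables $\Phi_B$, where $B$ lies in a host and $\nu(B)\ge q^{a+rx+y}=q^R$.

Multiply this identity by $2^{-a}$, where $a=a(V)$ is the depth, and sum over all nodes. The terms belonging to children telescope, leaving
$$1=\sum_Bc_B\Phi_B+\sum_V2^{-a(V)}\xi_V.$$
The sets and coefficients do not depend on $k$. Taking expectations gives $\sum_Bc_B=1$, so they form a plan.

The first main family of $V$ contributes a centered factor to $\xi_V$. That factor is independent of the remaining factors and of every $\xi_{V'}$ with $V'\neq V$. Hence the $\xi_V$ are orthogonal. By independence,
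$$\mathbb E\,\xi_V^2\le q^{-ak}\,(2^{-x}q^{-xk})^r\,2^{-y}q^{-yk}=2^{a-R}q^{-Rk}.$$
Each generation thus contributes at most $2^a\cdot2^{-2a}\cdot2^{a-R}q^{-Rk}=2^{-R}q^{-Rk}$ to the squared norm. There are at most $L$ generations. $\square$

### A.3 Proof of Lemma 3

By Wick's formula, the first expectation is a sum over bijections between the $2k-1$ factors $X$ on the two sides, with $\epsilon$ paired to $\epsilon$.

For each bijection, the row indices form closed loops that pass alternately through the matrices $A_j$ and $A_j'$. There are at most $k$ such loops, and each contributes a trace of absolute value at most $n$.

The column indices also form loops, each contributing $p$. They are joined by $k-1$ links on each side and by one link for the output coordinate. A loop that avoids the output link uses at least two links. So there are at most $k$ column loops.

After the normalization $n^{-2k}$, a bijection contributes $O(1/n)$ unless it has $k$ loops of each kind. In that case the output link forms a loop alone, and all other loops have length two. Thus the two leftmost factors are paired. The row loop then pairs the second factors, the next column loop pairs the third, and so on. The bijection is the identity, and it contributes $\gamma_n^k\prod_j\tau(A_j^\top A_j')$. This proves the first formula.

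Write $\Psi_k(I)=\Psi_k(I,\dots,I)$, and let $X_a$ be the columns of $X$. Coordinate $a$ of $\Psi_k(I)$ is a sum over column indices $b_1,\dots,b_{k-1}$. Over all coordinates, the terms with a repetition among $a,b_1,\dots,b_{k-1}$ have squared coefficients summing to $O(n^{-2k}n^kp^{k-1})=O(1/n)$. By Wick's formula they are negligible in $L^2$. A term with distinct indices equals
$$n^{-k}X_a^\top\prod_j(X_{b_j}X_{b_j}^\top-I)\,\epsilon.$$
Now $F_a=\langle X_a^*,\epsilon\rangle$, where $X_a^*=X(X^\top X)^{-1}e_a$ satisfies $X_b^\top X_a^*=\mathbf 1_{\{a=b\}}$. Therefore
$$\mathbb E_\epsilon\Big[F_a\,X_a^\top\prod_j(X_{b_j}X_{b_j}^\top-I)\epsilon\Big]=X_a^\top\prod_j(X_{b_j}X_{b_j}^\top-I)X_a^*=(-1)^{k-1}.$$
Summing over the indices gives $\mathbb E\langle F,\Psi_k(I)\rangle\to(-1)^{k-1}\gamma^k$.

Since $\mathbb E\|F\|^2=p/(n-p-1)\to\sum_{j\ge1}\gamma^j$ and different degrees are orthogonal,
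$$\mathbb E\Big\|F-\sum_{j\le l}(-1)^{j-1}\Psi_j(I)\Big\|^2\to\frac{\gamma^{l+1}}{1-\gamma}.$$
Take the inner product with $\Psi_k(A)$, use the first formula, and let $l\to\infty$. This proves the second formula. $\square$

### A.4 Proof of Lemma 5

Condition on $W$. Given also $D_1$, each entry of $U$ is a sum of independent signs whose squared coefficients add to $1/n$. Hoeffding's inequality and a union bound give the claim for $U$.

For a vector $\xi$ of independent signs and an $n\times n$ matrix with $\|A\|\le1$, the Hanson–Wright inequality [18] gives
$$\mathbb P\big(|\xi^\top A\xi-\operatorname{tr}A|>\sqrt n\log n\big)\le2e^{-c\log^2n}.$$
Let $P_0$ be the projection onto the column space of $(I+\kappa W)X$, and let $P'=HD_1P_0D_1H^\top$. Each diagonal entry of $P'$ has the law of $\xi^\top P_0\xi/n$. With high probability, all of them are within $\log n/\sqrt n$ of $\gamma_n$.

Given $P'$, we have $P_{ij}=\xi^\top E_iP'E_j\xi/n$, where $\xi$ is the diagonal of $D_2$ and $E_i=\sqrt n\operatorname{diag}(H_{i1},\dots,H_{in})$. Its mean is $\sum_lH_{il}H_{jl}P'_{ll}$, which is within $\log n/\sqrt n$ of $\gamma_n\mathbf 1_{\{i=j\}}$. A second application of Hanson–Wright and a union bound finish the proof. $\square$

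### A.5 Proof of Lemma 6

We use the following result of Brailovskaya and van Handel.

**Theorem 3 (spectrum universality [6, Section 2.2.1]).** *Let $\mathsf X=\mathsf Z_0+\sum_i\mathsf Z_i$ be a self-adjoint $d\times d$ matrix, where $\mathsf Z_0$ is deterministic and the $\mathsf Z_i$ are independent, self-adjoint and centered, with $\|\mathsf Z_i\|\le R_0$. Let $\mathsf G$ be Gaussian with the same mean and covariance. Put*
$$\sigma_0^2=\|\mathbb E(\mathsf X-\mathbb E\mathsf X)^2\|,\qquad\sigma_*^2=\sup_{\|v\|=\|w\|=1}\mathbb E|\langle v,(\mathsf X-\mathbb E\mathsf X)w\rangle|^2.$$
*With probability at least $1-de^{-t}$, the Hausdorff distance between the spectra of $\mathsf X$ and $\mathsf G$ is at most $C(\sigma_*t^{1/2}+R_0^{1/3}\sigma_0^{2/3}t^{2/3}+R_0t)$, where $C$ is universal.*

Condition on $O$ and the labels. Let $O_B$ consist of the $n_B$ rows of $O$ whose labels lie in $B$. With high probability, $n_B-p\ge c_0n$ for a constant $c_0>0$. Let $U_0$ be an orthonormal basis of the column space of $X$, and set
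$$M=\kappa^{-1}O_B(I+\kappa W)U_0=M_0+O_BWU_0.$$
The Gaussian counterpart of $M$ is $M_0+G$, where $G$ has independent $\mathcal N(0,1/n)$ entries.

We first bound $\sigma_{\min}(M_0+G)$, uniformly in $M_0$. With high probability $\|G\|\le3$, and then every unit vector with $\|M_0x\|>4$ satisfies $\|(M_0+G)x\|\ge1$. The other unit vectors have an $\varepsilon$-net of size at most $(1+10/\varepsilon)^p$ in the norm $\|x\|+\|M_0x\|$. Moving to a net point changes $(M_0+G)x$ by at most $3\varepsilon$. At each net point, the bound on the Gaussian density gives
$$\mathbb P(\|(M_0+G)x\|\le4\varepsilon)\le(C\varepsilon)^{n_B}.$$
Because $n_B-p\ge c_0n$, the union bound tends to zero for a small fixed $\varepsilon$. Thus $\sigma_{\min}(M_0+G)\ge\varepsilon$ with high probability.

Apply Theorem 3 to
$$\mathsf X=\begin{pmatrix}0&M^\top\\M&I\end{pmatrix},$$
with one summand for each entry of $W$. Here $\sigma_0\le1$, $\sigma_*\le2/\sqrt n$ and $R_0\le(\log n)^{-5/2}$. With $t=2\log(2n)$, the Hausdorff distance is $o(1)$ with high probability. The eigenvalues of $\mathsf X$ are 1 and $(1\pm\sqrt{1+4\sigma_j(M)^2})/2$. The gap around zero therefore transfers, and $\sigma_{\min}(M)\ge\varepsilon/2$ with high probability.

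The same theorem, applied to $\begin{pmatrix}0&W^\top\\W&0\end{pmatrix}$, gives $\|W\|\le2+o(1)$. Every unit vector in the range of $U$ is then $QU_0x$ for some $\|x\|\ge1/2$. Its restriction to the rows in $B$ has norm $\kappa\|Mx\|\ge\kappa\varepsilon/4$. This bounds $(U^\top\varphi_BU)^{-1}$. $\square$

### A.6 Proof of Lemma 7

Call $u^\top f_1Nf_2\cdots Nf_ju$, with all $f_i$ centered, an *alternating form*. Its second moment is a sum over $2j$ row indices. A term vanishes if some index appears only once, so only $O(n^j)$ terms remain. Each contains four entries of $u$ and $2j-2$ entries of $N$. By Lemma 5, the second moment is at most
$$Cn^j\big(\log n/\sqrt n\big)^{2j+2}\to0.$$
Since $Nu=u$, the quantity $\langle y(f),Ny(g)\rangle$ is an alternating form. This proves the second limit.

For the first, write $f_kg_l$ as the constant $\langle f_k,g_l\rangle$ plus a centered function. The centered part gives an alternating form. The constant part gives
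$$\langle f_k,g_l\rangle\,\langle y(f'),N^2y(g')\rangle,$$
where $f',g'$ omit the last functions and $y(\emptyset)=u$. If both shortened tuples are empty, the last inner product is 1. If exactly one is empty, it is an alternating form. Otherwise, by (6.1), it is $\theta_n\langle y(f'),y(g')\rangle$ plus a bounded multiple of an alternating form. Induction completes the proof. $\square$

## B. DISCUSSION

The exponent in (2.2) is sharp, but the factor $(\log K)^{2\alpha+4}$ has not been optimized. The results also take $n\to\infty$ before $K$ or $T$ grows, so they do not identify the sample sizes at which the method becomes preferable in practice.

The savings are in rounds and machines. The plan of Section 3.1 uses a number of local regressions that is polynomial in $K$, and we make no claim that the arithmetic cost is optimal.

The lower bound uses $\eta>0$ to make the machines conditionally independent given the data, and to bound the score of the transcript. With exact storage, a protocol might exploit exact linear relations among the encodings. Whether this can improve the exponent $\alpha$ remains open.
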